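# Necessary and Sufficient Conditions for Nonsingularity of the Metric Projector System of the SOCCVI Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when Clarke's generalized Jacobian of the Karush-Kuhn-Tucker (KKT) system of a second-order cone constrained variational inequality (SOCCVI), written with the metric projector, is nonsingular at a KKT point. The data are smooth, but strict complementarity, monotonicity and symmetry are not assumed. The answer depends on how the cone constraints are scaled.

For a prescribed scaling, it is constraint nondegeneracy together with a separation condition. For rational data this can be decided in polynomial time when the number of cones at which strict complementarity fails is fixed. In general the question is coNP-hard, even at strongly regular points that satisfy the second-order sufficient condition.

Nonsingularity for all scalings is characterized by an explicit sign condition, and also by strong regularity together with a Cartesian $P_0$ condition. The last characterization extends to symmetric cones.

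## Keywords

Second-Order Cone, Variational Inequality, Metric Projector, Clarke's Generalized Jacobian, Cartesian $P_0$-Property

## 1. Introduction

Nonsingularity of Clarke's generalized Jacobian gives both Lipschitz stability of a solution and fast local convergence of Newton's method [2] [3]. For optimization problems it is well understood. At a local minimizer of a second-order cone program satisfying Robinson's constraint qualification, the strong second-order sufficient condition with constraint nondegeneracy is equivalent to strong regularity [4] and to this nonsingularity [5]. See also [6], and [7] for semidefinite programs.

For variational inequalities, strong regularity has been characterized through degree theory [8] and through the Aubin property [9]. The Cartesian $P$-property of Chen and Qi [10] is a useful sufficient condition for nonmonotone problems. These results do not say exactly when Clarke's Jacobian is nonsingular.

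The SOCCVI problem asks for $a\in Q$ with
$$\langle f(a),a'-a\rangle\ge0\quad\forall a'\in Q,\qquad Q=\{a\in\mathbb R^n: g(a)=0,\ h(a)\in\mathcal K\}.\tag{1}$$
Here $f:\mathbb R^n\to\mathbb R^n$ is $C^1$, the mappings $g$ and $h=(h^1,\dots,h^p)$ are $C^2$, and $\mathcal K=\mathcal K^{l_1}\times\dots\times\mathcal K^{l_p}$, where $\mathcal K^k=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{k-1}:x_0\ge\|\bar x\|\}$. Since $\mathcal K^2$ is an isometric copy of $\mathcal K^1\times\mathcal K^1$, we assume $l_i\ne2$.

With $z=(a,\mu,\lambda)$ and $L(z)=f(a)+Jg(a)^T\mu-Jh(a)^T\lambda$, the KKT conditions are
$$L(z)=0,\quad g(a)=0,\quad h(a)\in\mathcal K,\quad\lambda\in\mathcal K,\quad\langle h(a),\lambda\rangle=0.\tag{2}$$
Let $\Pi$ be the metric projector onto the relevant cone. For any weights $\rho\in(0,\infty)^p$, system (2) is equivalent to
$$H_\rho(z):=\begin{pmatrix}L(z)\\ g(a)\\ \big(h^i(a)-\Pi(h^i(a)-\rho_i\lambda^i)\big)_{i=1}^p\end{pmatrix}=0.\tag{3}$$
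The usual system $H_1$ has all weights equal to one. Multiplying $h^i$ by $\alpha>0$ leaves $Q$ unchanged and amounts to taking $\rho_i=\alpha^{-2}$.

Liu, Sun and Wang [1, Theorem 3.1] show that $JH_1$ is nonsingular at a KKT point under the second-order sufficient condition, strict complementarity and constraint nondegeneracy. We replace these hypotheses by necessary and sufficient ones, for prescribed weights (Theorem 3.1) and for all weights (Theorems 3.2 and 3.3). Theorems 4.1 and 5.1 treat the cost of checking them. Example 5.1 shows that the new conditions differ from each other, from the usual second-order conditions and from strong regularity.

The reduction to the degenerate blocks, and the sufficiency of positivity conditions, follow the pattern of [5] [6] [7] [10]. To our knowledge, the exact criteria and the complexity results are new.

## 2. Preliminaries

We write $\partial_B$ for the set of limits of Jacobians and $\partial=\operatorname{conv}\partial_B$. A set of matrices is *nonsingular* if all its elements are. A KKT point is *strongly regular* if $H_1$ has a Lipschitz local inverse there, which is a standard equivalent form of Robinson's notion.

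Put $R=\operatorname{diag}(1,-I)$ and $q(x)=\langle x,Rx\rangle$. For $k\ge3$ let $\Sigma=\{(1,\omega)/\sqrt2:\|\omega\|=1\}\subset\mathbb R^k$. The projector onto $\mathcal K^k$ is differentiable exactly where $q(x)\neq0$; see [6] [8]. Its Jacobian is $I$ on $\operatorname{int}\mathcal K^k$ and $0$ on $-\operatorname{int}\mathcal K^k$. If $q(x)<0$, the Jacobian is
$$cc^T+\alpha\,(I-cc^T-Rcc^TR),\qquad c=\frac{(1,\bar x/\|\bar x\|)}{\sqrt2},\quad\alpha=\frac12\Big(1+\frac{x_0}{\|\bar x\|}\Big).\tag{4}$$
Hence $\mathcal B^k:=\partial_B\Pi(0)$ consists of $0$, $I$ and the matrices (4) with $c\in\Sigma$ and $\alpha\in[0,1]$. Therefore
$$\mathcal V^k:=\partial\Pi(0)=\operatorname{conv}\{0,\ I,\ cc^T,\ I-cc^T: c\in\Sigma\}.\tag{5}$$
We call the matrices listed in (5) *generators*. For $k=1$ we put $\Sigma=\emptyset$; then $\mathcal B^1=\{0,1\}$ and (5) still holds.

Fix a KKT point $z^*=(a^*,\mu^*,\lambda^*)$, at which all derivatives of the data will be evaluated. For each $i$ put $y=h^i(a^*)$ and $s=\lambda^{*i}$, and split $\mathbb R^{l_i}=X_i\oplus Y_i\oplus D_i$ orthogonally as follows.

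| Position of $(y,s)$ | $X_i$ | $Y_i$ | $D_i$ |
|---|---|---|---|
| $y$ interior, $s=0$ | $\mathbb R^{l_i}$ | $0$ | $0$ |
| $y=0$, $s$ interior | $0$ | $\mathbb R^{l_i}$ | $0$ |
| $y,s$ nonzero boundary points | $s^\perp$ | $\operatorname{span}s$ | $0$ |
| $y$ a nonzero boundary point, $s=0$ | $(Ry)^\perp$ | $0$ | $\operatorname{span}Ry$ |
| $y=0$, $s$ a nonzero boundary point | $0$ | $(Rs)^\perp$ | $\operatorname{span}Rs$ |
| $y=s=0$ | $0$ | $0$ | $\mathbb R^{l_i}$ |

In the third row, let $\Gamma_i$ be $s_0/y_0$ times the orthogonal projector onto $\{y,s\}^\perp$. In the other rows let $\Gamma_i=0$. Strict complementarity fails exactly for the indices in $\mathcal D=\{i:D_i\ne0\}$. For $i\in\mathcal D$, write $\mathcal B_i$ and $\mathcal V_i$ for $\mathcal B^k$ and $\mathcal V^k$ with $k=\dim D_i$.

**Lemma 2.1.** *Relative to $X_i\oplus Y_i\oplus D_i$,*
$$\partial_B\Pi(y-\rho_is)=\{(I+\rho_i\Gamma_i)^{-1}\oplus0\oplus V: V\in\mathcal B_i\},$$
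*where the last summand is absent if $i\notin\mathcal D$.*

**Proof.** The first, second and last rows are immediate. In the third row, (4) applies with $c=y/\|y\|$, $Rc=s/\|s\|$ and $\alpha=y_0/(y_0+\rho_is_0)$. In the fourth row, the limiting Jacobians are $I$ and (4) with $c=y/\|y\|$, $\alpha=1$. In the fifth, they are $0$ and (4) with $c=Rs/\|s\|$, $\alpha=0$. $\square$

**Definition 2.1.** Let $u,w\in\mathbb R^k$. A matrix $V$ *annihilates* $(u,w)$ if $(I-V)u+Vw=0$. The pair $(u,w)$ is *separated* if some $b\in\mathbb R^k$ satisfies
$$\langle b,u\rangle>0,\quad\langle b,w\rangle>0,\quad-\langle b,w\rangle<\langle c,b\rangle\langle c,u-w\rangle<\langle b,u\rangle\quad\forall c\in\Sigma.\tag{6}$$
For $k=1$ this means $uw>0$.

**Lemma 2.2.** *A pair is separated if and only if no element of $\mathcal V^k$ annihilates it.*

*If $k\ge3$ and $F$ is a three-dimensional subspace containing $(1,0,\dots,0)$, $u$ and $w$, then (6) may be tested with $b\in F$ and $c\in\Sigma\cap F$. A pair that is not separated is annihilated by a convex combination of at most four generators.*

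**Proof.** By (5), $\{(I-V)u+Vw:V\in\mathcal V^k\}$ is the convex hull of the compact set of vectors
$$u,\quad w,\quad u-\langle c,u-w\rangle c,\quad w+\langle c,u-w\rangle c\qquad(c\in\Sigma).\tag{7}$$
Condition (6) says that $b$ strictly separates this hull from the origin. This proves the first assertion.

Write $F=\mathbb R\times\bar F$. If $b$ satisfies (6), its projection onto $F$ satisfies (6) for $c\in\Sigma\cap F$.

Conversely, let $b\in F$ and $c=(1,\omega)/\sqrt2$. Then $\langle c,b\rangle\langle c,u-w\rangle$ is a product of two affine functions of the projection of $\omega$ onto $\bar F$, and this projection lies in the unit disc. Every interior point of the disc lies on a chord along which the first factor is constant. The product is affine on that chord, so it lies between its values at the endpoints. Thus the inequalities for $c\in\Sigma\cap F$ imply those for all $c\in\Sigma$.

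Consequently, if the pair is not separated, the origin lies in the convex hull of the vectors (7) with $c\in\Sigma\cap F$. Carathéodory's theorem in $F$ completes the proof. $\square$

**Remark 2.1.** Finsler's lemma says that a quadratic form is positive on the nonzero zeros of $q$ if and only if its sum with some multiple of $q$ is positive definite. Put $Z=\frac12\big(b(u-w)^T+(u-w)b^T\big)$. For $k\ge3$, separation therefore means that some $b\in F$ and $\beta,\beta'\in\mathbb R$ satisfy $\langle b,u\rangle>0$, $\langle b,w\rangle>0$ and
$$\langle b,u\rangle I-Z+\beta R\succ0,\qquad\langle b,w\rangle I+Z+\beta'R\succ0\qquad\text{on }F.$$
These are $3\times3$ linear matrix inequalities in five unknowns, whatever the dimension $k$.

Part (iii) of the next lemma is the key to necessity.

**Lemma 2.3.** *Let $k=1$ or $k\ge3$, and let $u,w\in\mathbb R^k$.*

(i) *If an element of $\mathcal V^k$ annihilates $(u,w)$, then $\langle u,w\rangle\le0$. If equality holds, an element of $\mathcal B^k$ annihilates $(u,w)$.*

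(ii) *If an element of $\mathcal B^k$ annihilates $(u,w)$, the same is true of $(u,\rho w)$ for every $\rho>0$.*

(iii) *If $\langle u,w\rangle<0$, then $(u,\rho w)$ is annihilated by an element of $\mathcal V^k$ for all sufficiently small $\rho>0$, or for all sufficiently large $\rho$.*

(iv) *If $k\ge3$ and $\langle u,w\rangle=0$, then an element of $\mathcal V^k$ annihilates $(u,w)$ if and only if $q(u)q(w)=0$.*

**Proof.** (i) Put $d=u-w$, so that annihilation means $Vd=u$. Write $V$ as a convex combination $\sum\theta_jV_j$ with $\theta_j>0$ and $V_j\in\mathcal B^k$. Each $V_j$ is symmetric with spectrum in $[0,1]$, so
$$\sum\theta_j\|V_jd-u\|^2=\sum\theta_j\|V_jd\|^2-\|u\|^2\le\langle Vd,d\rangle-\|u\|^2=-\langle u,w\rangle.\tag{8}$$
Both assertions follow.

(ii) If $V\in\mathcal B^k$ annihilates $(u,w)$, then $V'=V(V+\rho(I-V))^{-1}$ annihilates $(u,\rho w)$. The map $V\mapsto V'$ fixes $0$ and $I$, and in (4) it replaces $\alpha$ by $\alpha/(\alpha+\rho(1-\alpha))$. Hence $V'\in\mathcal B^k$.

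(iii) Call a vector *indefinite* if it lies in neither $\mathcal K^k$ nor $-\mathcal K^k$.

**Case I.** Neither $u$ nor $w$ is indefinite. Negating both if necessary, we have $u\in\mathcal K^k$ and $w\in-\mathcal K^k$. Then $\Pi(u)-\Pi(\rho w)=u$. By homogeneity, $\partial\Pi(x)\subset\mathcal V^k$ for all $x$. The mean value theorem [2] gives $V\in\mathcal V^k$ with $V(u-\rho w)=u$, for every $\rho>0$.

**Case II.** The vector $u$ is indefinite, so $k\ge3$. We first show that
$$\langle c,b\rangle\langle c,u\rangle\ge0\ \ \forall c\in\Sigma\quad\Longrightarrow\quad b=\gamma u\ \text{ for some }\gamma\ge0.\tag{9}$$
Since $|u_0|<\|\bar u\|$, the hyperplane $u_0+\langle\bar u,\omega\rangle=0$ meets the open unit ball of $\mathbb R^{k-1}$. It is therefore the affine hull of its intersection with the unit sphere. Near each point of this intersection, $u_0+\langle\bar u,\omega\rangle$ takes both signs on the sphere. So $b_0+\langle\bar b,\omega\rangle$ vanishes on the intersection, and hence on the hyperplane. Thus $b=\gamma u$, and clearly $\gamma\ge0$.

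Now suppose that no element of $\mathcal V^k$ annihilates $(u,\rho_\nu w)$, where $\rho_\nu\downarrow0$. By convexity and compactness, there are unit vectors $b_\nu$ with $\langle b_\nu,(I-V)u+\rho_\nu Vw\rangle>0$ for all $V\in\mathcal V^k$. The choices $V=I$ and $V=I-cc^T$ give
$$\langle b_\nu,w\rangle>0,\qquad\rho_\nu\langle b_\nu,w\rangle+\langle c,b_\nu\rangle\langle c,u-\rho_\nu w\rangle>0.$$
A cluster point $b$ satisfies $\langle b,w\rangle\ge0$ and the hypothesis of (9). Hence $b=\gamma u$ with $\gamma>0$, contradicting $\langle u,w\rangle<0$.

**Case III.** The vector $w$ is indefinite. The set $\mathcal V^k$ is invariant under $V\mapsto I-V$, and $V$ annihilates $(u,\rho w)$ exactly when $I-V$ annihilates $(w,u/\rho)$. Case II gives the assertion for large $\rho$.

(iv) Taking the $V_j$ in (8) to be generators shows that, if the pair is annihilated, then a generator annihilates it. Accordingly $u=0$, or $w=0$, or one of $u,w$ is a multiple of some $c\in\Sigma$. In each case $q(u)q(w)=0$.

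Conversely, if $q(u)=0$, then $u$ is a multiple of some $c\in\Sigma$. Use $V=0$ if $u=0$, and $V=cc^T$ otherwise. If $q(w)=0$, use $I$ or $I-cc^T$ in the same way. $\square$

## 3. The Second-Order Conditions and Nonsingularity Theorems

Let $P_S$ denote the orthogonal projector onto a subspace $S$. The space $X_i$ is the lineality space of the tangent cone to $\mathcal K^{l_i}$ at $h^i(a^*)$. Thus constraint nondegeneracy, as in [1] [4], means that
$$t\mapsto\big(Jg\,t,\ (P_{Y_i\oplus D_i}Jh^it)_{i=1}^p\big)\quad\text{maps onto the product of the target spaces.}\tag{10}$$

**Definition 3.1.** Put $D=\prod_{i\in\mathcal D}D_i$ and $u(t)=(u_i(t))_{i\in\mathcal D}$, where $u_i(t)=P_{D_i}Jh^it$. Let
$$A=J_aL+\sum_i(Jh^i)^T\Gamma_iJh^i,\qquad\mathcal T=\{t:Jg\,t=0,\ P_{Y_i}Jh^it=0\ \forall i\},$$
$$\mathcal N=\{t\in\mathcal T:\langle At,t'\rangle=0\ \text{ for all }t'\in\mathcal T\text{ with }u(t')=0\}.$$
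Under (10), $u$ maps $\mathcal T$ onto $D$. For $t\in\mathcal N$ there is then a unique $w(t)\in D$, linear in $t$, such that
$$\langle At,t'\rangle=\sum_{i\in\mathcal D}\langle w_i(t),u_i(t')\rangle\qquad\forall t'\in\mathcal T.\tag{11}$$
We say that *condition $(P_0)$* holds if every $t\in\mathcal N$ with $u(t)\neq0$ has an index $i\in\mathcal D$ with $u_i(t)\ne0$ and $\langle u_i(t),w_i(t)\rangle\ge0$.

On $\mathcal T$, the form $\langle At,t\rangle$ is the usual second-order form, including the curvature term of [4]. On $\mathcal N$, equation (11) splits it into the contributions $\langle u_i(t),w_i(t)\rangle$ of the degenerate blocks.

**Lemma 3.1.** *The sets $\partial_BH_\rho(z^*)$ and $\partial H_\rho(z^*)$ consist of matrices $G_\rho(V)$, with $V=(V_i)_{i\in\mathcal D}$ ranging over $\prod\mathcal B_i$ and $\prod\mathcal V_i$ respectively, and the following hold.*

(i) *If (10) fails, then $G_\rho(0)$ is singular.*

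(ii) *If (10) holds, then $G_\rho(V)$ is singular if and only if there is $t\in\mathcal N\setminus\{0\}$ such that $V_i$ annihilates $(u_i(t),\rho_iw_i(t))$ for every $i\in\mathcal D$.*

**Proof.** Replacing $\lambda^i$ by $x^i=h^i(a)-\rho_i\lambda^i$ is a $C^1$ change of variables. In the new variables, $H_\rho$ is a $C^1$ mapping minus $(0,0,\Pi(x))$. By Lemma 2.1, the limiting Jacobians of $H_\rho$ are therefore exactly
$$G_\rho(V)(t,\xi,\eta)=\Big(J_aL\,t+Jg^T\xi-Jh^T\eta,\ \ Jg\,t,\ \ \big((I-U_i)Jh^it+\rho_iU_i\eta^i\big)_i\Big),$$
with $U_i=(I+\rho_i\Gamma_i)^{-1}\oplus0\oplus V_i$ and $V_i\in\mathcal B_i$. Since $G_\rho(V)$ is affine in $V$, the convex hull corresponds to $V_i\in\mathcal V_i$.

Split the last component along $X_i$, $Y_i$ and $D_i$. A triple lies in the kernel exactly when:

- $t\in\mathcal T$ and $P_{X_i}\eta^i=-\Gamma_iJh^it$ for every $i$;
- $V_i$ annihilates $(u_i(t),\rho_iP_{D_i}\eta^i)$ for every $i\in\mathcal D$;
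- the following equation holds:

$$At+Jg^T\xi-\sum_i(Jh^i)^TP_{Y_i\oplus D_i}\eta^i=0.\tag{12}$$

If (10) fails, then (12) has a nonzero solution with $t=0$ and $\eta^i\in Y_i\oplus D_i$. This solution lies in the kernel of $G_\rho(0)$.

If (10) holds, every nonzero kernel vector has $t\ne0$. The vectors $Jg^T\xi-\sum_i(Jh^i)^TP_{Y_i}\eta^i$ fill $\mathcal T^\perp$. Hence, for $t\in\mathcal T$, equation (12) can be solved for $\xi$ and the $P_{Y_i}\eta^i$ exactly when $t\in\mathcal N$ and $P_{D_i}\eta^i=w_i(t)$ for all $i\in\mathcal D$. $\square$

**Theorem 3.1.** *Let $z^*$ be a KKT point of (1) and fix $\rho\in(0,\infty)^p$. Then $\partial H_\rho(z^*)$ is nonsingular if and only if*

(i) *constraint nondegeneracy (10) holds, and*

(ii) *for every $t\in\mathcal N\setminus\{0\}$ there is $i\in\mathcal D$ such that $(u_i(t),\rho_iw_i(t))$ is separated.*

**Proof.** The blocks $V_i$ are chosen independently. By Lemma 3.1, nonsingularity therefore means that (10) holds and that each $t\in\mathcal N\setminus\{0\}$ has a block whose pair is annihilated by no element of $\mathcal V_i$. Apply Lemma 2.2. $\square$

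Only the weights of blocks with $\dim D_i\ge3$ affect this condition. Requiring it for all weights gives a criterion in closed form.

**Theorem 3.2.** *Let $z^*$ be a KKT point of (1). The following are equivalent.*

(a) *$\partial H_\rho(z^*)$ is nonsingular for every $\rho\in(0,\infty)^p$.*

(b) *Condition (10) holds, and every $t\in\mathcal N\setminus\{0\}$ has an index $i\in\mathcal D$ such that, with $u_i=u_i(t)$ and $w_i=w_i(t)$,*
$$\langle u_i,w_i\rangle>0,\qquad\text{or}\qquad\dim D_i\ge3,\ \ \langle u_i,w_i\rangle=0,\ \ q(u_i)q(w_i)\ne0.\tag{13}$$

(c) *$\partial_BH_\rho(z^*)$ is nonsingular for some $\rho$, and $(P_0)$ holds.*

(d) *$z^*$ is strongly regular, and $(P_0)$ holds.*

*In (c) and (d), the first requirement implies (10), so that $(P_0)$ is defined.*

**Proof.** (a)⇔(b). By Lemma 2.3(i), (iii) and (iv), condition (13) fails exactly when $(u_i,\rho_iw_i)$ is annihilated by an element of $\mathcal V_i$ for some $\rho_i>0$. Here we also use that a scalar pair with $u_iw_i=0$ is annihilated by $0$ or $1$. The weights and the blocks $V_i$ are independent, so Lemma 3.1 gives the equivalence.

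(a)⇒(d). Strong regularity follows from Clarke's inverse function theorem [2]. If $t$ violates $(P_0)$, then each block has $u_i(t)=0$ or $\langle u_i(t),w_i(t)\rangle<0$. In the first case take $V_i=0$, and in the second choose $\rho_i$ and $V_i$ by Lemma 2.3(iii). Then $G_\rho(V)$ is singular, contrary to (a).

(d)⇒(c). A Lipschitz local inverse gives a positive lower bound for the singular values of all nearby Jacobians of $H_1$, and hence of their limits. Condition (10) then follows from Lemma 3.1(i).

(c)⇒(a). By Lemmas 2.3(ii) and 3.1, $\partial_BH_\rho(z^*)$ is nonsingular for every $\rho$. Fix $\rho$. If $\mathcal D=\emptyset$, there is nothing more to prove.

Since $G_\rho(0)$ is nonsingular, $u$ is injective on $\mathcal N$. Also
$$\dim\mathcal N\ge\dim\mathcal T-\dim(\mathcal T\cap\ker u)=\dim D.$$
So $u:\mathcal N\to D$ is bijective, and $Mu(t)=(\rho_iw_i(t))_i$ defines a linear map $M$ on $D$. By Lemma 3.1, $G_\rho(V)$ is singular exactly when
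$$\Phi(V)=I-V+VM\tag{14}$$
is singular, with $V$ regarded as block diagonal.

Suppose that $\Phi(V)$ is singular for some $V\in\prod\mathcal V_i$. Choose such a $V$ with the fewest blocks outside the sets $\mathcal B_i$. There is at least one such block, say $V_1$. Let $V^0$ be $V$ with $V_1$ replaced by $0$. By minimality, $\Phi(V^0)$ is nonsingular.

Take $x\ne0$ with $\Phi(V)x=0$. Then $\Phi(V^0)x=(x_1,0,\dots,0)$, so $x_1\ne0$. By Lemma 2.3(i), $\langle x_1,(Mx)_1\rangle\le0$. Equality would allow us to replace $V_1$ by an element of $\mathcal B_1$ and keep $x$ in the kernel, contrary to minimality. So the inequality is strict.

For small $\varepsilon>0$, form $V^\varepsilon$ from $V^0$ by replacing each $V_j$, $j\ne1$, by $(1-2\varepsilon)V_j+\varepsilon I$. Put
$$x^\varepsilon=\Phi(V^\varepsilon)^{-1}(x_1,0,\dots,0).$$
Then $x^\varepsilon\to x$ as $\varepsilon\downarrow0$, so $\langle x^\varepsilon_1,(Mx^\varepsilon)_1\rangle<0$ for small $\varepsilon$. For $j\ne1$,
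$$(Mx^\varepsilon)_j=-(V_j^\varepsilon)^{-1}(I-V_j^\varepsilon)x_j^\varepsilon,$$
and $(V_j^\varepsilon)^{-1}(I-V_j^\varepsilon)$ is positive definite. Thus $\langle x_j^\varepsilon,(Mx^\varepsilon)_j\rangle<0$ whenever $x_j^\varepsilon\ne0$. This contradicts $(P_0)$. $\square$

**Remark 3.1.** By (11), condition (b) holds if (10) holds and $\langle At,t\rangle>0$ on $\mathcal N\setminus\{0\}$. In particular, it holds under (10) and the strong second-order sufficient condition, which is positivity on $\mathcal T\setminus\{0\}$. Under strict complementarity, $\mathcal D=\emptyset$ and $\mathcal T$ is the critical cone, so we recover [1, Theorem 3.1].

For a single degenerate cone, (b) and (11) give a test in linear algebra.

**Corollary 3.1.** *Suppose that (10) holds, $\mathcal D=\{i\}$ and $\dim D_i\ge3$. Then (a) holds if and only if the form $\langle At,t\rangle$ is positive semidefinite on $\mathcal N$, and both $q(u_i(t))$ and $q(w_i(t))$ are definite on its null space in $\mathcal N$.*

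We now extend the equivalence of (a), (c) and (d), so that it also covers semidefinite constraints. Let each factor of $\mathcal K$ be the cone of squares of a simple Euclidean Jordan algebra with an associative inner product. We use the standard structure theory in [11].

The elements $y=h^i(a^*)$ and $s=\lambda^{*i}$ have a common Jordan frame: $y=\sum y_je_j$ and $s=\sum s_je_j$, with $y_js_j=0$. Let $\mathbb E_{jk}=\mathbb E_{kj}$ be the Peirce spaces of this frame. Define:

- $X_i$ as the sum of the $\mathbb E_{jk}$ with $y_j>0$;
- $D_i$ as the sum of the $\mathbb E_{jk}$ with $y_j=s_j=y_k=s_k=0$;
- $Y_i$ as the sum of the remaining Peirce spaces.

Let $\Gamma_i$ multiply $\mathbb E_{jk}$ by $s_k/y_j$ when $y_j,s_k>0$, and vanish on the other Peirce spaces. These objects do not depend on the choice of frame.

If $D_i\neq0$, it is a simple subalgebra. Let $\mathcal B_i$ and $\mathcal V_i$ be $\partial_B$ and $\partial$, at the origin, of the projector onto its cone of squares. Condition (10) and Definition 3.1 now apply unchanged.

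**Theorem 3.3.** *At a KKT point of (1) with $\mathcal K$ a product of irreducible symmetric cones, statements (a), (c) and (d) of Theorem 3.2 are equivalent.*

**Proof.** The proofs of Lemma 3.1 and of (a)⇒(d)⇒(c)⇒(a) use only Lemma 2.1 and Lemma 2.3(i)–(iii). We verify these.

By [12], $\Pi$ is differentiable exactly at the points $x=\sum x_je_j$ with all $x_j\ne0$. Its derivative multiplies $\mathbb E_{jk}$ by $1$ if $x_j,x_k>0$, by $0$ if $x_j,x_k<0$, and by $x_j/(x_j-x_k)$ if $x_j>0>x_k$.

*Lemma 2.1* (compare [13]). Let points of differentiability $x^\nu$ tend to $y-\rho_is$. Along a subsequence, their frames converge to a common frame of $y$ and $s$, and the signs of their eigenvalues are constant. On $X_i\oplus Y_i$, the multiplying factors converge to those of $(I+\rho_i\Gamma_i)^{-1}\oplus0$. On $D_i$, they are the factors of the derivative of the projector of $D_i$ at $\sum_{y_j=s_j=0}x_j^\nu e_j$, formed with the limit frame. So the limit on $D_i$ belongs to $\mathcal B_i$. The reverse inclusion follows by taking the points $y-\rho_is+\varepsilon x$, with $x$ invertible in $D_i$ and $\varepsilon\downarrow0$, and then taking closures.

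*Lemma 2.3.* The proof of (i) is unchanged. In (ii), the map $V\mapsto V'$ corresponds to multiplying the negative eigenvalues of $x$ by $\rho$, so it preserves $\mathcal B_i$.

For (iii), let $\Sigma$ be the set of normalized primitive idempotents of $D_i$. Clearly $0,I\in\mathcal B_i$. Eigenvalues $(-\varepsilon,1,\dots,1)$ with $\varepsilon\downarrow0$ show that $I-cc^T\in\mathcal B_i$ for $c\in\Sigma$. The identity $\Pi(x)-\Pi(-x)=x$ gives invariance under $V\mapsto I-V$. It remains to prove (9) for indefinite $u$.

Fix $c'\in\Sigma$ with $\langle c',u\rangle<0$, and put $\gamma=\langle c',b\rangle/\langle c',u\rangle\ge0$. Let $c\in\Sigma$ satisfy $\langle c,u\rangle>0$. Both $c$ and $c'$ lie in the Peirce subalgebra of an idempotent of rank two. This subalgebra is simple, so its cone is a second-order cone of dimension at least three.

The projection of $u$ onto this subalgebra is indefinite. Applying (9) there to the projections of $b$ and $u$ gives $\langle c,b-\gamma u\rangle=0$. This equation therefore holds on a nonempty open subset of the connected real analytic manifold $\Sigma$, and hence on all of $\Sigma$. Since $\Sigma$ spans $D_i$, we obtain $b=\gamma u$. $\square$

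## 4. Newton's Method and Verification of the Conditions

We return to second-order cones. The projector is strongly semismooth [14], so the local convergence theory of Qi and Sun [3] applies directly.

**Corollary 4.1.** *Under conditions (i) and (ii) of Theorem 3.1, the iteration*
$$z^{k+1}=z^k-G_k^{-1}H_\rho(z^k),\qquad G_k\in\partial H_\rho(z^k),$$
*is well defined for $z^0$ near $z^*$ and converges superlinearly to $z^*$. The rate is quadratic if $Jf$, $J^2g$ and $J^2h$ are locally Lipschitz.*

To check the conditions we use a theorem of Grigoriev and Pasechnik [15, Theorem 1.2]. Let $\Theta:\mathbb R^\nu\to\mathbb R^k$ be a quadratic map and $\varphi$ a polynomial of degree $d$, both with integer coefficients. Then one can decide whether $\varphi\circ\Theta$ has a real zero in $(d\nu)^{O(k)}$ arithmetic operations. The integers involved have bit size at most $(d\nu)^{O(k)}$ times that of the input.

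**Theorem 4.1.** *Suppose that $\rho$, $h(a^*)$, $\lambda^*$, $Jg$, $Jh$ and $J_aL$ are rational. For each fixed value of $r=|\mathcal D|$, nonsingularity of $\partial H_\rho(z^*)$ can be decided in polynomial time. The dimensions and the total number of cones are unrestricted.*

**Proof.** The projectors onto $X_i,Y_i,D_i$ and the matrices $\Gamma_i$ are rational. Linear algebra therefore decides (10) and produces a rational basis of $\mathcal N$. In the coordinates $\zeta$ of this basis, $u_i$ and $w_i$ are rational linear functions.

By Theorem 3.1, it remains to decide whether there is $\zeta$ with $\|\zeta\|^2=1$ for which no pair $(u_i,\rho_iw_i)$ is separated.

If $\dim D_i=1$, failure of separation is the equation $\langle u_i,w_i\rangle+\sigma_i^2=0$ with a new variable $\sigma_i$.

If $\dim D_i\ge3$, introduce vectors $c_1,\dots,c_4$ with $\|c_j\|^2=1$ and $q(c_j)=0$. Introduce also ten coefficients, each the square of a new variable, with sum one. Let $V_i$ be the corresponding convex combination of $0$, $I$, the $c_jc_j^T$ and the $I-c_jc_j^T$. By Lemma 2.2, separation fails exactly when these variables can be chosen so that
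$$\|(I-V_i)u_i+\rho_iV_iw_i\|^2=0.$$
The left side is a polynomial of bounded degree in the ten coefficients and the inner products of $u_i,w_i,c_1,\dots,c_4$. Each of these quantities is quadratic in the unknowns.

Sum the squares of all the equations and clear denominators. This gives one equation $\varphi\circ\Theta=0$, in which $\varphi$ has bounded degree, $\Theta$ has $O(r+1)$ quadratic components, and the number of unknowns is polynomial. Apply [15]. $\square$

## 5. Examples

In this section there is no equality constraint, $h(a)=a$, $f(a)=Ma$ and $z^*=0$. Then (10) holds, the critical cone is $\mathcal K$, $\mathcal N=\mathbb R^n$, $u(t)=t$ and $w(t)=Mt$.

For unit weights we must examine the matrix $\Phi(V)$ in (14). If $I+M$ is invertible, put $S=2V-I$ and $W=(I-M)(I+M)^{-1}$. Then
$$\Phi(V)=\tfrac12(I-SW)(I+M).\tag{15}$$

**Example 5.1.** Let $\mathcal K=\mathcal K^3$, $\theta\in[0,\pi)$, $\kappa=\cos\theta$, and
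$$M=\operatorname{diag}(1,\ \cos\theta\,I+\sin\theta\,E),\qquad E=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
We have $\langle Mt,t\rangle=t_0^2+\kappa\|\bar t\|^2>0$ on $\mathcal K^3\setminus\{0\}$, so the second-order sufficient condition always holds. We shall show that $z^*$ is always strongly regular, and that the following table is correct.

| Range of $\kappa$ | Strong second-order condition | $\partial H_\rho(z^*)$ is nonsingular |
|---|---|---|
| $\kappa>0$ | holds | for all $\rho$ |
| $\kappa=0$ | fails | for all $\rho$ |
| $-3/5<\kappa<0$ | fails | for $\rho=1$, but not for all $\rho$ |
| $\kappa\le-3/5$ | fails | for no $\rho$ |

*All weights.* By Corollary 3.1, nonsingularity for all $\rho$ holds exactly when $\kappa\ge0$. For $\kappa=0$, note that $q(t)=q(Mt)=-\|\bar t\|^2$ on the null space $\{t_0=0\}$.

*Unit weight.* Here $W=W_\tau:=\operatorname{diag}(0,-\tau E)$ with $\tau=\tan(\theta/2)$. Let $C$ be the lower right $2\times2$ block of $S$. Since $C$ is symmetric,
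$$\det(I-SW)=\det(I+\tau CE)=1+\tau^2\det C.$$
By (5), $C$ is a convex combination of matrices $\pm I$ and $\pm(I-\omega\omega^T)$. Its eigenvalues therefore differ by at most $1$, and $\det C\ge-1/4$. So $\partial H_1(z^*)$ is nonsingular if $\tau<2$, that is, if $\kappa>-3/5$.

*No weight.* Averaging $cc^T$ over $\omega=(\pm1,0)$ gives $\operatorname{diag}(\frac12,\frac12,0)$. Averaging $I-cc^T$ over $\omega=(0,\pm1)$ gives $\operatorname{diag}(\frac12,1,\frac12)$. Hence
$$V=\operatorname{diag}(\tfrac12,v_1,v_2)\in\mathcal V^3\qquad\text{for }v_2\in[0,\tfrac12],\ v_1=v_2+\tfrac12.\tag{16}$$
Given $\rho>0$, continuity provides $v_2\in(0,\frac12)$ with $(1-v_1)(1-v_2)=\rho^2v_1v_2$. Put $m=v_1(1-v_2)$ and $m'=v_2(1-v_1)$. Then $m-m'=\frac12$ and $0<m'\le\frac1{16}$, so $m/m'\ge9$. Direct computation gives
$$\det(I-V+\rho VM)=\frac{1+\rho}2\,\rho\sqrt{mm'}\,\Big[2+\kappa\Big(\sqrt{m/m'}+\sqrt{m'/m}\Big)\Big].$$
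If $\kappa\le-3/5$, the bracket is at most $2+10\kappa/3\le0$. The determinant equals $1$ at $V=0$, so it vanishes somewhere in the convex set $\mathcal V^3$.

*Strong regularity.* Let $\Psi(x)=M\Pi(x)+x-\Pi(x)$. Write $x=y-s$ and $x'=y'-s'$, with $y=\Pi(x)$ and $y'=\Pi(x')$. Put $u=y-y'$ and $v=s'-s$, so that $\Psi(x)-\Psi(x')=Mu+v$. We claim that $(u,v)$ lies in the closed cone defined by
$$\langle u,v\rangle\ge0\quad\text{and}\quad\big[\,q(u)\ge0,\ \text{ or }\ q(v)\ge0,\ \text{ or }\ \langle u,v\rangle^2\ge q(u)q(v)\,\big].\tag{17}$$
Indeed, $\langle u,v\rangle=\langle y,s'\rangle+\langle y',s\rangle\ge0$. If one of $y,y',s,s'$ vanishes, then $q(u)\ge0$ or $q(v)\ge0$. Otherwise $s=\sigma Ry$ and $s'=\sigma'Ry'$ with $\sigma,\sigma'>0$, and $q(y)=q(y')=0$. With $\beta=\langle y,Ry'\rangle$ we get
$$q(u)=-2\beta,\qquad q(v)=-2\sigma\sigma'\beta,\qquad\langle u,v\rangle=(\sigma+\sigma')\beta,$$
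which proves the claim.

Now let $u\neq0$ and $v=-Mu$. Then $q(v)=q(u)$ and $\langle u,v\rangle=-u_0^2-\kappa\|\bar u\|^2$. This number is negative if $q(u)\ge0$, and less than $|q(u)|$ if $q(u)<0$. So (17) fails. By compactness and homogeneity, there is $\delta>0$ with
$$\|\Psi(x)-\Psi(x')\|\ge\delta\|x-x'\|\qquad\forall x,x'.\tag{18}$$
By invariance of domain, $\Psi$ is a bi-Lipschitz bijection. The equation $H_1(a,\lambda)=(b_1,b_2)$ has the unique solution
$$x=\Psi^{-1}(b_1+b_2-Mb_2),\qquad a=b_2+\Pi(x),\qquad\lambda=a-x.$$
Hence $z^*$ is strongly regular.

In particular, strict complementarity cannot simply be deleted from [1, Theorem 3.1]. Coupling copies of this example shows that the restriction on $|\mathcal D|$ in Theorem 4.1 cannot be removed unless P = NP.

**Theorem 5.1.** *Deciding whether $\partial H_1(z^*)$ is nonsingular is coNP-hard. This holds even for rational linear problems over $(\mathcal K^3)^p$ in which $z^*$ is nondegenerate, is strongly regular and satisfies the second-order sufficient condition.*

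**Proof.** Recognizing rational $P$-matrices is coNP-hard [16]. The determinant of $I-V+VP$ is affine in each entry of a diagonal matrix $V$, and its values at the vertices of $[0,1]^p$ are $1$ and the principal minors of $P$. So $P$ is a $P$-matrix exactly when this determinant never vanishes on $[0,1]^p$.

If $I+P$ is singular, $P$ is not a $P$-matrix. Otherwise, apply (15) with $B=(I-P)(I+P)^{-1}$. We conclude that the following property of a rational $p\times p$ matrix $B$ is coNP-hard to decide:
$$\det(I-\Delta B)\neq0\quad\text{for all diagonal }\Delta\text{ with entries in }[-1,1].\tag{19}$$

Let $M_*$ be the direct sum of $p$ copies of Example 5.1 with $\tau=2$, that is, $\kappa=-3/5$. It satisfies (18) with a constant $\delta$ independent of $p$, which we take to be rational. It also satisfies $\langle M_*t,t\rangle\ge\|t\|^2/5$ on $\mathcal K$.

Given $B$, choose a rational $\tau\in[1,2)$ of polynomial bit size such that
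$$4(2-\tau)(1+2\|B\|)<\min\{\delta,1/5\}.$$
With $\varepsilon=\tau(2-\tau)$ and $e=(0,1,0)^T$, put
$$W=I_p\otimes W_\tau+\varepsilon B\otimes ee^T,\qquad M=2(I+W)^{-1}-I.$$
The matrix $W_*=I_p\otimes W_2$ is skew-symmetric, and $\|W-W_*\|\le(2-\tau)(1+2\|B\|)<1/20$. Hence $M$ is well defined, $W=(I-M)(I+M)^{-1}$, and
$$\|M-M_*\|\le4\|W-W_*\|<\min\{\delta,1/5\}.$$
Thus the second-order sufficient condition holds for $M$. Since $\Pi$ is nonexpansive, (18) holds with a smaller constant, so $z^*$ is strongly regular.

Let $C_i$ be the lower right block of $2V_i-I$. Then $1+\tau^2\det C_i>0$, and
$$(I+\tau C_iE)^{-1}C_i=\frac{C_i-\tau(\det C_i)E}{1+\tau^2\det C_i}.$$
The rows and columns of $W$ belonging to the leading coordinate of each cone vanish. Sylvester's determinant identity therefore gives
$$\det(I-SW)=\det(I-\Delta B)\prod_i(1+\tau^2\det C_i),\qquad\Delta_{ii}=\frac{\varepsilon\,(C_i)_{11}}{1+\tau^2\det C_i},$$
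with $\Delta$ diagonal.

We claim that $\Delta_{ii}$ ranges exactly over $[-1,1]$. The map $V_i\mapsto I-V_i$ changes the sign of $C_i$, so for the bound we may assume $(C_i)_{11}>0$. Let $\ell\ge(C_i)_{11}$ be the largest eigenvalue of $C_i$. The other eigenvalue is at least $\ell-1$, so
$$1+\tau^2\det C_i\ge1+\tau^2\ell(\ell-1)=(1-\tau\ell)^2+\varepsilon\ell\ge\varepsilon(C_i)_{11}.$$
Equality holds for (16) with $v_2=1/(2\tau)$. Symmetry and the connectedness of $\mathcal V^3$ prove the claim.

By (15), $\partial H_1(z^*)$ is nonsingular if and only if (19) holds. $\square$

## 6. Conclusion

We have replaced the sufficient hypotheses of [1, Theorem 3.1] by exact conditions, valid at every KKT point of a smooth SOCCVI problem.

For prescribed weights, nonsingularity of Clarke's Jacobian is equivalent to constraint nondegeneracy and a separation condition. With rational data, this is decidable in polynomial time for a fixed number of degenerate cones, and it is coNP-hard in general.

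Nonsingularity for all weights is equivalent to strong regularity together with $(P_0)$. This equivalence also holds over symmetric cones, whereas the separation criterion, the closed form (13) and the polynomial-time test are proved only for second-order cones.
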